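# Orthogonal Monte Carlo Without Isotropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal Monte Carlo couples samples so that they are mutually orthogonal while each keeps its prescribed law. It is usually defined only for rotation-invariant laws. We ask how many orthogonal samples can be drawn from a product measure $\nu^{\otimes d}$ with $\nu$ symmetric. In the worst case the answer is the Hurwitz–Radon number, which is at most $2\log_2 d+2$. We prove that adding any fixed amount of Gaussian noise to a subgaussian $\nu$ raises the answer to $d$ in every sufficiently large dimension. Both the orthogonality and the marginals are exact. In particular, a smoothed form of the Hadamard conjecture holds for all large orders, including odd ones.

## 1. Introduction

A Monte Carlo estimator stays unbiased under any coupling of its samples, and a well-chosen coupling lowers its variance. Orthogonal Monte Carlo (OMC) makes the samples mutually orthogonal, with benefits for random features (Yu et al., 2016) and dimensionality reduction (Choromanski et al., 2017).

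Choromanski et al. (2019) define OMC for isotropic, meaning rotation-invariant, laws. They reduce it to sampling a Haar matrix and study cheap approximations. Later work such as Lin et al. (2020) keeps the isotropy assumption. Yet one of these approximations is itself an exact OMC method for a different law. The rows of the Hadamard–Rademacher matrix $\sqrt d\,\mathbf{HD}$ are orthogonal, and each consists of i.i.d. signs. Which other product measures can be sampled in this way? We have not seen this question studied.

Our contributions are as follows.

1. We determine the number of orthogonal samples that every symmetric product measure admits (Section 2).
2. We show that arbitrarily small Gaussian smoothing of a symmetric subgaussian law permits a full orthogonal basis in all large dimensions (Section 2). This is the main result.
3. We construct approximate couplings in arbitrary dimension (Section 3), and prove a rigidity statement that yields exact ones (Section 4).

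The closest constructions are relaxations of the Hadamard conjecture. Jaming & Matolcsi (2015) build orthogonal matrices with entries of controlled size, and Dong & Rudelson (2024) build well-conditioned sign matrices. Neither prescribes the law of a row. We use the block deletion identity of the former, with random signs added, together with classical orthogonal designs (Geramita & Seberry, 1979).

Our dual objects are one-sided versions of the frame functions of Gleason (1957). Zakharov (2023) applies harmonic analysis to the related problem of sets containing no orthonormal basis. Kotowski & Oszmaniec (2025) simulate depolarised quantum measurements by random bases, but their effects are not of rank one. Passing from approximate to exact uniformity has precedents for finitely many constraints (Alon & Lovett, 2013; Du et al., 2026).

## 2. Orthogonal Couplings of Product Measures

**Definition 2.1.** For a symmetric law $\nu$ on $\mathbb R$, let $N_d(\nu)$ be the largest $N\le d$ for which there are random vectors $X_1,\dots,X_N$, each with law $\nu^{\otimes d}$, that are almost surely mutually orthogonal.

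**Example 2.2.** A centred Gaussian has $N_d=d$. The Rademacher law has $N_d=d$ exactly when a Hadamard matrix of order $d$ exists, and has $N_d=1$ for odd $d$.

**Problem 2.3.** *For which $\nu$ and $d$ is $N_d(\nu)=d$?*

Write $d=2^{4i+j}n$ with $n$ odd and $0\le j\le3$. The Hurwitz–Radon number is $\rho(d)=8i+2^j$. All proofs are given in the Appendix.

**Theorem 2.4** (Worst case). *Every symmetric $\nu$ satisfies $N_d(\nu)\ge\rho(d)$. The compactly supported symmetric laws with $N_d(\nu)=\rho(d)$ for all $d$ are weakly dense among symmetric laws.*

So only dimensions 1, 2, 4 and 8 allow a full basis for every law. Our main result shows that smoothing removes the obstruction entirely.

**Theorem 2.5** (Smoothed laws). *Let $\nu_0$ be symmetric and subgaussian, let $s>0$, and put $\nu=\nu_0*\mathcal N(0,s^2)$. Then $N_d(\nu)=d$ for all sufficiently large $d$.*

This covers every symmetric finite mixture of nondegenerate Gaussians. The law $\nu$ need not be close to Gaussian.

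**Corollary 2.6** (Smoothed Hadamard conjecture). *For each $s>0$ and all large $d$, there is a random $d\times d$ matrix with orthogonal rows, each row having i.i.d. entries distributed as a uniform sign plus independent $\mathcal N(0,s^2)$ noise.*

These couplings give the familiar OMC gain for dot products. Let $v_1,\dots,v_d$ be the normalised samples in random order. The terms $\langle v_i,x\rangle\langle v_i,y\rangle$ are exchangeable and sum to $\langle x,y\rangle$. Hence the estimator that uses $m$ of them has $(d-m)/(d-1)$ times the variance of its i.i.d. counterpart.

## 3. Approximate Couplings

Fix $\nu_0$ and $s$. The constants $c,C>0$ depend only on these and may change between occurrences. Put $L=\log d$, and let $\tilde O$ hide powers of $L$. A quantity is *negligible*, written $\mathrm{negl}$, if it is $O(d^{-A})$ for every $A$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

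A *frame* is an orthogonal basis whose vectors have equal length. A function is *symmetric* if it is invariant under signed permutations of coordinates. The letters $G,G',\dots$ denote independent standard Gaussian vectors. We write
$$\mu_t=\big(\nu_0*\mathcal N(0,s^2-t)\big)^{\otimes d},\qquad \mu=\mu_0 .$$

### 3.1. Adding Noise to a Frame

**Lemma 3.1.** *Let $n\ge2$ and $t>0$. For every frame $(z_i)$ of $\mathbb R^n$ there is a random frame $(y_i)$ with $y_i\sim\mathcal N(z_i,tI)$ for each $i$.*

### 3.2. Frames with Prescribed Entries

**Proposition 3.2.** *There is a set $\mathcal R\subset\mathbb R^d$, with $\mu_t(\mathcal R^c)$ negligible uniformly in $0\le t\le 3s^2/4$, that has the following property. For $x\in\mathcal R$ and $L^{-4}\le\delta\le s^2$ there is a random frame $(Z_i)$ such that*
$$\big|\mathbb EF(Z_i)-\mathbb EF(x+\sqrt\delta G)\big|\le d^{-1/3000}\,\mathbb E|F(x+\sqrt\delta G)|+\mathrm{negl}$$
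*for every $i$ and every symmetric Borel $F$ with $|F|\le1$. The negligible term is uniform.*

We round $x$ to a lattice and pack its entries into small orthogonal blocks. A Hadamard matrix joins the blocks into a matrix of order slightly above $d$, and the surplus dimensions are then deleted with random signs. The error is relative, which will allow us to iterate the bound.

## 4. From Approximate to Exact Couplings

**Definition 4.1.** A symmetric continuous function $\psi$ on $\mathbb R^d\setminus\{0\}$ is *frame-positive* if it is homogeneous of degree zero and $\sum_i\psi(z_i)\ge0$ for every frame.

**Proposition 4.2** (Certificates). *If $d$ is large and $N_d(\nu)<d$, there is a frame-positive $\psi$ with $|\psi|\le1$, $\int\psi\,d\mu\le\mathrm{negl}$ and $\int|\psi|\,d\mu\ge d^{-C}$.*

**Proposition 4.3** (Rigidity). *Along any sequence of dimensions tending to infinity, let $\psi$ be frame-positive with $|\psi|\le1$ and $\int\psi\,d\mu\le\mathrm{negl}$. Then $\int\psi^2d\mu$ is negligible.*

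If $N_d(\nu)<d$ for infinitely many $d$, these propositions contradict each other. This proves Theorem 2.5.

## 5. Conclusion

Exact OMC does not require rotation invariance. It exists for every smoothed symmetric subgaussian product measure in high dimension. Our result is one of existence: the dimension threshold is very large, and we give no efficient exact sampler or variance bound for general integrands. The unsmoothed uniform, Laplace and Cauchy laws are not covered.

# Appendix

## A. Proofs of Theorem 2.4 and Lemma 3.1

### A.1. Theorem 2.4

The Hurwitz–Radon theorem states that the largest number of matrices $A_i\in O(d)$ with $A_i^\top A_j$ antisymmetric for $i\ne j$ is $\rho(d)$. Signed permutation matrices attain this number (Geramita & Pullman, 1974). For such matrices and $X\sim\nu^{\otimes d}$, the vectors $A_iX$ prove the lower bound.

There is a Cantor set of reals that are algebraically independent over $\mathbb Q$ (Mycielski, 1964). A finite union of rational translates of disjoint pieces of it is again algebraically independent. So the compactly supported symmetric atomless laws whose magnitudes lie in such a set are weakly dense.

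Take orthogonal samples from the product of such a law. Almost surely each has $d$ distinct magnitudes. For two samples $x,x'$, the equation $\sum_jx_jx'_j=0$ must be a polynomial identity in the magnitudes. The $j$-th monomial therefore equals some other, say the $l$-th, up to sign. As $|x_l|\ne|x_j|$, we get $|x'_j|=|x_l|$.

Hence every sample is a signed permutation $A_ix$ of the first. The coordinates of $x$ are algebraically independent, so $x^\top A_i^\top A_jx=0$ makes $A_i^\top A_j$ antisymmetric. There are thus at most $\rho(d)$ samples. ∎

### A.2. Lemma 3.1

Let $y\sim\mathcal N(z_1,tI)$, with angle $\theta$ to $z_1$. Given $(|y|,\theta)$, the vector $y$ is uniform among vectors with that length and angle. It suffices to construct, given $|y|$, a conjugation-invariant random $U\in O(n)$ that moves a fixed vector through an angle distributed as $\theta$. Then $y_i=(|y|/|z_1|)Uz_i$ works.

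For even $n$, take $U=\cos\theta\, I+\sin\theta\, J$, where $J$ is a uniformly random orthogonal matrix with $J^2=-I$.

For odd $n$, fix a uniformly random axis and use the same construction, with angle $\theta'$, on its orthogonal complement. A fixed vector moves through an angle $\alpha$ with $(1-\cos\alpha)/2=wB$, where $w=(1-\cos\theta')/2$ and $B\sim\mathrm{Beta}(\frac{n-1}2,\frac12)$. The density of $wB$ is proportional to $u^{(n-3)/2}(w-u)^{-1/2}$ on $(0,w)$.

Given $|y|$, the density of $(1-\cos\theta)/2$ is proportional to $u^{(n-3)/2}g(u)$, where $g(u)=(1-u)^{(n-3)/2}e^{-2|y||z_1|u/t}$. Being decreasing, $g$ is a positive mixture of the functions
$$\mathbf 1_{u<v}=\frac1\pi\int_0^v\mathbf 1_{u<w}(w-u)^{-1/2}(v-w)^{-1/2}dw,\qquad 0<v\le1 .$$
So a suitable random $w$ gives the required law. ∎

## B. Proof of Proposition 3.2

### B.1. Two Lemmas

The first lemma is classical (Geramita & Seberry, 1979).

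**Lemma B.1.** *Let $u_1,u_2,u_3\ge0$ be integers whose sum $b$ is a power of 2. For any reals $x_1,x_2,x_3$ there is a $b\times b$ matrix with orthogonal rows, each consisting of $u_j$ entries $\pm x_j$ for $j=1,2,3$.*

*Proof.* We construct disjointly supported $\{0,\pm1\}$ matrices $W_j$ with $W_jW_j^\top=u_jI$ and $W_iW_j^\top$ antisymmetric for $i\neq j$. Then $\sum x_jW_j$ works. The case $b=1$ is trivial. Put $H=\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ and $J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, so that $JH$ is symmetric.

If all $u_j$ are even, halve them and tensor a solution with $H$. Otherwise we may assume that $u_1\le u_2$ are odd. Take a solution for $(u_1,(u_2-u_1)/2,u_3/2)$ and use $W_1\otimes I$, $W_1\otimes J+W_2\otimes H$ and $W_3\otimes H$. ∎

**Lemma B.2.** *Let $n\le d$, $\eta>0$, $v\ge0$ and $D\in\mathbb R^n$, with $\|D\|_\infty,\sqrt v\le\eta L^{-6}$. Put*
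$$\mathcal E=n^{-1/2}\Big(\big|\textstyle\sum D_j\big|+\eta^{-1}\big|\sum D_j^2-nv\big|+\eta^{-2}\sum|D_j|^3+\eta^{-3}nv^2\Big).$$
*W.o.p. the decreasing rearrangements of $D+\eta G$ and $\sqrt{\eta^2+v}\,G'$ are at Euclidean distance $\tilde O(\eta+\mathcal E)$.*

*Proof.* Scale to $\eta=1$ and put $\vartheta=\mathcal E/\sqrt n=O(L^{-6})$. Let $\Psi$ be the Gaussian tail function. For $|t|\le2L$, its $j$-th derivative is $O(L^j\Psi(t))$ within distance $1/L$ of $t$, for $j\le4$. Taylor expansion gives
$$\sum_j\Psi(t-D_j)=n\Psi\big(t/\sqrt{1+v}\big)\big(1+O(L^4\vartheta)\big).$$

For $L^4\le i\le(n+1)/2$, define $q_i$ by $n\Psi(q_i/\sqrt{1+v})=i$. The function $-(\log\Psi)'$ is bounded below by a positive constant on $[-1,\infty)$. So at the thresholds $q_i\pm C(L^4\vartheta+L/\sqrt i)$, the expected number of larger coordinates is at most $i-L\sqrt i$ and at least $i+L\sqrt i$, respectively.

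By Chernoff's bound, the $i$-th largest coordinate of either vector lies between these thresholds w.o.p. For $i<L^4$, use that all coordinates lie in $[-2L,2L]$ w.o.p. The lower half is treated in the same way. The squared differences sum to $\tilde O(1+n\vartheta^2)$. ∎

### B.2. The Construction

Put $k=\lceil d^{1/1000}\rceil$. Let $\mathcal R$ consist of those $x$ for which

- $\|x\|_\infty\le L$ and $c\le|x|/\sqrt d\le C$;
- each subinterval of $[0,C+1]$ of length $1/(kL)$ contains at least $d/(kL^2)$ of the $|x_j|$.

The coordinate densities of $\mu_t$ are uniformly subgaussian and uniformly positive on bounded intervals. So $\mathcal R^c$ is negligible. On the negligible failure events below, we output any fixed frame.

**Step 1: rounding.** Put $\tau=L/k$ and $m^2=|x|^2/d+\tau^2$. Rescaling by the bounded factor $1/m$ affects only constants, so assume $m=1$. Draw independent $z_j\in k^{-1}\mathbb Z$ with probabilities proportional to $\exp(-(z_j-x_j)^2/2\tau^2)$. By Poisson summation,
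$$z+\sqrt\theta G\ \text{ and }\ x+\sqrt{\tau^2+\theta}\,G\ \text{ have density ratio }1+\mathrm{negl}\quad(\theta\ge\tau^2).\tag{1}$$
In particular, $\mathbb E|z|^2=d+\mathrm{negl}$.

Group the entries of $z$ into *classes* by magnitude, and call those of magnitude 1 *neutral*. W.o.p. $\|z-x\|_\infty\le\tau L$, so there are $\tilde O(k)$ classes, and Hoeffding's inequality gives $|z|^2-d=\tilde O(\sqrt d/k)$. Each $|x_j|$ within $1/k$ of 1 becomes neutral with probability at least $c/L$. So w.o.p. at least $d/(kL^4)$ entries are neutral. Fix such a $z$.

**Step 2: blocks.** Let $b$ be the power of 2 in $[k^5,2k^5)$. The *excess* $k^2(z_j^2-1)$ of an entry is an integer of size $\tilde O(k^2)$. Suppose two classes with excesses $e_+>0>e_-$ each have at least $b$ unused entries. Put $n=\lfloor b/(e_++|e_-|)\rfloor$ and form a block of size $b$ from $n|e_-|$ entries of the first class, $ne_+$ of the second, and $\tilde O(k^2)$ neutral entries. Its sum of squares is $b$. Repeat for as long as possible.

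At the end, only $\tilde O(kb)$ entries remain on one side of 1. Hence the remaining non-neutral entries satisfy $\sum|z_j^2-1|=\tilde O(\sqrt d/k)$. Each term is at least $1/k$, so there are $\tilde O(\sqrt d)$ such entries.

Give each its own block with $b-1$ neutral entries, and adjust their common magnitude to make the sum of squares $b$. These adjustments form a vector $\Delta'$ on the neutral class with
$$\|\Delta'\|_\infty=\tilde O(1/b),\qquad\|\Delta'\|_1=\tilde O(\sqrt d/k).\tag{2}$$
We have used $\tilde O(d/k^3+b\sqrt d)$ neutral entries, so the supply suffices.

**Step 3: a larger matrix.** For each odd prime $p$ there is a Hadamard matrix of order $2(p+1)$ (Paley, 1933). For large $y$, the interval $[y-y^{0.525},y]$ contains a prime (Baker et al., 2001). So there is a Hadamard matrix $H$ of order $K$ with $N:=bK=d+r$ and $0\le r\le d^{0.53}$.

Add $r$ *surplus* entries equal to 1, and group them with the unused neutral entries into blocks. There are now $K$ blocks. Lemma B.1 turns them into matrices $A_j$ with $A_jA_j^\top=bI$. Designate $r$ columns of the all-neutral blocks as surplus. With a uniform permutation $\pi$ and independent uniform signs $\epsilon_{\alpha j}$, define
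$$Z_{(i,\alpha),(j,\gamma)}=H_{i,\pi(j)}\,\epsilon_{\alpha j}\,A_j[\alpha,\gamma].$$
Then $ZZ^\top=NI$. Surplus columns have entries $\pm1$. On the other columns, each row is a signed permutation of $(|z_j|+\Delta'_j)_j$.

We will delete the first $r$ rows in lexicographic order. Let $w^0_1,\dots,w^0_r$ be these rows divided by $\sqrt N$, and put $v=r/N$ and $\beta=d^{-0.23}$. Each full group of $b$ rows contributes $b/N$ to every squared column norm, so
$$\sum_l(w^0_l)_j^2=v+O(b/d)\quad\text{for every column }j.\tag{3}$$

For each retained row and each class, form the unit vector that has constant magnitude on the positions of that class and the signs of that row. For the zero class, use the signs supplied by the design. Let $\mathcal U$ consist of these vectors and the coordinate vectors. We claim that w.o.p.
$$\sum_l\langle w^0_l,u\rangle^2\le\beta^2\qquad(u\in\mathcal U).\tag{4}$$

For coordinate vectors this follows from (3). If $u$ belongs to row $(i,\alpha)$, its inner product with another normalised row $(i',\alpha')$ is
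$$K^{-1/2}\sum_jH_{i,\pi(j)}H_{i',\pi(j)}\epsilon_{\alpha j}\epsilon_{\alpha'j}\,\lambda_j ,$$
where the $\lambda_j$ are deterministic and $\sum\lambda_j^2\le1$. The signs are independent if $\alpha\ne\alpha'$, and form a uniform balanced sequence otherwise. Hoeffding's inequality, after pairing opposite signs in the second case, bounds the expression by $CL/\sqrt K$ w.o.p. Since $rL^2/K=o(\beta^2)$, (4) follows. Fix such a $Z$.

**Step 4: deletion.** If $\left(\begin{smallmatrix}p&w^\top\\ c&M\end{smallmatrix}\right)$ is orthogonal and $|p|<1$, then $M-cw^\top/(p+\xi)$ is orthogonal for $\xi=\pm1$. This follows from $MM^\top=I-cc^\top$, $Mw=-pc$ and $|w|^2=1-p^2$.

Apply this identity $r$ times to $Z/\sqrt N$, with independent uniform signs $\xi_l$. Step $l$ removes row $l$ and the $l$-th surplus column. In the scale of $Z$, row $i$ changes by $-c_{il}w_l/(p_l+\xi_l)$. Here $c_{il}$ is its current entry in the pivot column, $w_l$ is the current normalised pivot row, and $p_l$ is the normalised pivot entry.

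We claim that w.o.p. no inner product of a row with a vector $u\in\mathcal U$ ever changes by more than $L\beta$, for as long as both are present. Up to the first violation we have $|c_{il}|\le2$, $1/(p_l+\xi_l)=\xi_l+O(d^{-1/2})$ and
$$|\langle w_l,u\rangle|\le|\langle w_l^0,u\rangle|+L\beta/\sqrt N.$$
By (4), the squares of these deterministic bounds sum to $O(\beta^2)$. Azuma's inequality bounds the stopped martingale part by $L\beta/2$ w.o.p. The remainder is $O(\beta\sqrt{r/d})=O(\beta^2)$. This proves the claim.

Let $\Delta$ be the total change in a retained row, and let $\Delta^0=-\sum_l\xi_lc^0_{il}w^0_l$, where $c^0_{il}=\pm1$ are the initial entries. Up to the same stopping time,
$$|c_{il}(w_l)_j-c^0_{il}(w^0_l)_j|\le L\beta\big(|(w_l^0)_j|+2/\sqrt N\big).$$
A second use of Azuma's inequality gives $\|\Delta-\Delta^0\|_\infty=\tilde O(\beta^2)$ w.o.p.

Consider a class of size $n$ in this row. The sum of $(\Delta_j^0)^2$ over the class is $\xi^\top\Gamma\xi$, where $0\preceq\Gamma\preceq I$ and, by (3), $\operatorname{tr}\Gamma=nv+O(nb/d)$. Its variance is at most $2n\beta^2$. By hypercontractivity it is w.o.p. within $\tilde O(\beta\sqrt n)$ of its mean.

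Multiply each $\Delta_j$ by the sign of its entry. The claim gives $|\sum\Delta_j|\le L\beta\sqrt n$ and $\|\Delta\|_\infty\le L\beta$. Since $\beta^3\sqrt d=d^{-0.19}$, we obtain, with sums over the class,
$$\big|\textstyle\sum\Delta_j\big|,\quad\big|\sum\Delta_j^2-nv\big|,\quad\sum|\Delta_j|^3\ \le\ d^{-0.18}\sqrt n .\tag{5}$$

**Step 5: comparison.** The retained rows form a frame of $\mathbb R^d$. Apply Lemma B.2 to each class, with $\eta=1/k$ and $D=\Delta+\Delta'$. By (2) and (5), $\mathcal E=\tilde O(k^{-1/2})$ for the neutral class and $\mathcal E\le d^{-0.17}$ for the other $\tilde O(k)$ classes. So w.o.p. a row plus $\eta G$ is within $\tilde O(k^{-1/2})$ of a signed permutation of $z+\sqrt{\eta^2+v}\,G'$.

Add further Gaussian noise of variance $\delta-\tau^2-v-\eta^2\ge\delta/2$ to both. Two Gaussians with this variance and such close centres have likelihood ratio $1+\tilde O(k^{-1/2})$, outside a set that is negligible under both. By (1), the second vector now has the law of $x+\sqrt\delta G$ up to negligible error.

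Finally, Lemma 3.1 supplies the total noise, of variance $\delta-\tau^2-v$, while keeping the rows a frame. ∎

## C. Proof of Proposition 4.2

### C.1. A Base Frame

Put $a=s^2/4$. Draw $x\sim\mu_{3a}$, apply Proposition 3.2 with $\delta=a$, and apply a uniform signed permutation of the coordinates. If $x\notin\mathcal R$ or the squared length lies outside $[cd,Cd]$, substitute the standard basis scaled by $\sqrt d$. This has negligible probability. Call the resulting frame $(z_i^0)$. For $0\le u\le2a$ and Borel $A$,
$$\tfrac12\mu_{2a-u}(A)-\mathrm{negl}\le\mathbb P(z_i^0+\sqrt uG\in A)\le2\mu_{2a-u}(A)+\mathrm{negl}.\tag{6}$$

Let $P$ be the law of $z_i^0+\sqrt{2a}\,G$ for uniform $i$. Let $\sigma$ be uniform measure on the sphere, and let $\hat\mu$ be the law of the direction of a sample from $\mu$. The density of $\nu$ lies between $ce^{-y^2/2s^2}$ and $Ce^{-cy^2}$. As $|z_i^0|^2\le Cd$, it follows that
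$$P\le e^{Cd}\mu,\qquad\hat\mu\le e^{Cd}\sigma.\tag{7}$$

### C.2. Separation

The laws of a uniformly chosen vector of a random orthonormal basis form a weakly compact convex set. If it contained $\hat\mu$, we could order the basis randomly and attach lengths from their conditional laws, giving $N_d(\nu)=d$.

So, by separation and averaging over signed permutations, there is a frame-positive $\varphi$ with $\int\varphi\,d\mu<0$. Normalise it by $\int|\varphi|\,d\mu=1$.

### C.3. The Lower Tail

For $M>0$, put $B=\{x\in S^{d-1}:\varphi(x)<-M\}$ and $B'=\{y:\varphi(y)>M/d\}$. Both sets are open, and $\mu(B')\le d/M$. We show that
$$\sigma(B)\le\big(d^CP(B')\big)^{d-2}.\tag{8}$$

Fix $x\in B$. By (6) and subgaussianity, $\max_i|\langle z_i^0,x\rangle|\le C\sqrt L$ with probability at least $1/2$. On that event, reflect the direction of $z_1^0$ onto whichever of $\pm x$ is farther from it. The other vectors move by $O(\sqrt L)$ and become a frame of $x^\perp$. Apply Lemma 3.1 in $x^\perp$ with variance $2a$.

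By frame-positivity, one of the resulting vectors lies in $B'$. So for some $i$ this happens with probability at least $1/d$.

Let $\gamma_{z,x}$ be $\mathcal N(z,2aI)$ conditioned on $x^\perp$. By Cauchy–Schwarz, moving a Gaussian centre by $O(\sqrt L)$ leaves a probability of at least $1/d$ above $d^{-C}$. Hence $\gamma_{z_i^0,x}(B')\ge d^{-C}$.

Let $p_z(x)$ be the density of $\langle z+\sqrt{2a}\,G,x\rangle$ at zero. On the same event, $p_{z_i^0}(x)\ge d^{-C}$. So for $x$ uniform on $B$ and $z=z_i^0$ with $i$ uniform,
$$\mathbb E\big[p_z(x)\gamma_{z,x}(B')\big]\ge d^{-C}.$$

Put $f_\varepsilon(y)=(2\varepsilon)^{-1}\mathbb P_x(|\langle y,x\rangle|<\varepsilon)$. Fatou's lemma gives $\liminf_{\varepsilon\to0}\int_{B'}f_\varepsilon\,dP\ge d^{-C}$. Let $x'$ be an independent copy of $x$. The bound on a bivariate Gaussian density, followed by Hölder's inequality, gives
$$\int f_\varepsilon^2\,dP\le C\,\mathbb E\frac1{\sin\angle(x,x')}\le C\Big(\frac{Cd}{\sigma(B)}\Big)^{1/(d-2)} .$$
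Here we used $\int\sin^{-(d-2)}\angle(x,x')\,d\sigma(x')\le Cd$. Cauchy–Schwarz now proves (8).

### C.4. Truncation

By (6) and (8), there is a constant $A$ with $\sigma(\varphi<-d^A)\le d^{-d}$. By (7) and (8), $\sigma(\varphi<-M)\le M^{-(d-2)/2}$ for $M\ge e^{Cd}$. Integrating these bounds and using (7) shows that $\int(-\varphi-d^A)_+\,d\mu$ is negligible. Set
$$\psi=d^{-A-1}\min\{\max(\varphi,-d^A),\,d^{A+1}\}.$$

This function is frame-positive, since a term truncated from above outweighs all the negative terms of a frame. It satisfies $\int\psi\,d\mu\le\mathrm{negl}$. Since $\int\varphi_-\,d\mu>1/2$, also $\int|\psi|\,d\mu\ge d^{-A-1}/3$. ∎

## D. Proof of Proposition 4.3

### D.1. Gaussian Averages of $\psi$ Are Negligible

Put $F_t(x)=\mathbb E\psi(x+\sqrt tG)$. By Lemma 3.1, $F_t$ has nonnegative sum on every frame. Proposition 3.2 therefore gives, for $x\in\mathcal R$,
$$F_{t+\delta}(x)\ge-d^{-1/3000}\,\mathbb E|F_t(x+\sqrt\delta G)|-\mathrm{negl}.$$
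Since $\int F_{t+\delta}\,d\mu_{t+\delta}=\int\psi\,d\mu\le\mathrm{negl}$, we obtain
$$\int|F_{t+\delta}|\,d\mu_{t+\delta}\le2d^{-1/3000}\int|F_t|\,d\mu_t+\mathrm{negl}.$$
Divide $[0,t]$ into an arbitrary fixed number of equal steps and iterate. This shows that
$$\int|F_t|\,d\mu_t=\mathrm{negl}\qquad\text{for }t=a/2\text{ and }t=L^{-3}.\tag{9}$$

### D.2. The Function $\psi$ Has Low Degree Around a Typical Axis

Use Lemma 3.1 with variance $a$ to pass from $(z_i^0)$ to a frame $(z_i)$, and again to a frame $(y_i)$. Given $(z_i)$, and independently of $(y_i)$, draw a uniform subspace $V\subset z_1^\perp$ of dimension $m=\lfloor d^{0.4}\rfloor$. Let $U$ be Haar on $O(V)$ and the identity on $V^\perp$. Put
$$S=\sum_i\psi(Uy_i)\in[0,d].$$
Then $\mathbb ES=\sum_i\mathbb EF_{a/2}(Uz_i+\sqrt{a/2}\,G)$.

We first show that this is negligible. We have $Uz_1=z_1$. For $i\ge2$, the vector $\Delta=Uz_i-z_i$ satisfies $|\Delta|^2\le Cm$ w.o.p. Its component along $z_i$ has size $|\Delta|^2/(2|z_i|)$, and the rest is uniformly oriented in $\{z_1,z_i\}^\perp$.

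Fix $(z_i)$ with squared length in $[cd,Cd]$, and restrict to the event $|\Delta|^2\le Cm$. The density of $Uz_i+\sqrt{a/2}\,G$ relative to $\mathcal N(z_i,aI/2)$ then has second moment at most
$$\mathbb E\exp\big(2\langle\Delta,\tilde\Delta\rangle/a\big)\le\exp(Cm^2/d)\le2,$$
where $\tilde\Delta$ is an independent copy with the same restriction. By Cauchy–Schwarz, (6) and (9), $\mathbb ES$ is negligible. So is $\mathbb ES^2\le d\,\mathbb ES$.

Now condition on everything except $U$. Write $y_i=y_i^\perp+r_i\omega_i$, with $y_i^\perp\perp V$ and $\omega_i$ a unit vector in $V$. Let $f_{i,n}$ be the degree-$n$ harmonic component of $\omega\mapsto\psi(y_i^\perp+r_i\omega)$. The Funk–Hecke formula gives
$$\mathbb E_US^2=\sum_{n\ge0}\sum_{i,j}P_n(\langle\omega_i,\omega_j\rangle)\,\langle f_{i,n},f_{j,n}\rangle ,$$
and each inner sum is nonnegative. The normalised Gegenbauer polynomial is $P_n(u)=\mathbb E(u+\mathrm i\sqrt{1-u^2}\,T)^n$, where $T$ is a coordinate of a uniform point of $S^{m-2}$. Hence $|P_n(u)|\le\mathbb E(u^2+T^2)^3$ for $n\ge6$.

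The $y_i$ are orthogonal, and all but $y_1$ have component $O(L)$ along $z_1$ w.o.p. Their projections on $z_1^\perp$ have length of order $\sqrt d$, and so have pairwise cosines $O(L/\sqrt d)$. After the random projection on $V$, we have $|\langle\omega_i,\omega_j\rangle|\le CL/\sqrt m$ for $i\ne j$ w.o.p.

For $n\ge6$, the matrix $\big(P_n(\langle\omega_i,\omega_j\rangle)\big)$ thus has off-diagonal absolute row sums $\tilde O(d/m^3)=o(1)$, and dominates $I/2$. We conclude that $\mathbb E\sum_{n\ge6}\|f_{1,n}\|^2$ is negligible.

Write $z=z_1$. The law $\mathcal N(z,aI)$ of $y_1$ is invariant under $O(z^\perp)$. Decompose $\psi=\sum_n\psi_n$ into spherical harmonics on the orbits of this group. By Schur's lemma, averaging over $V$ turns the last expectation into $\sum_n\lambda_n\mathbb E\psi_n(y_1)^2$. Here $\lambda_n$ is the fraction of the dimension of the harmonic space $\mathcal H_n(z^\perp)$ that has $O(V)$-degree at least 6.

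The branching rule is
$$\mathcal H_n(z^\perp)=\bigoplus_{i+j\le n,\ i+j\equiv n\ (2)}\mathcal H_i(V)\otimes\mathcal H_j(z^\perp\cap V^\perp).$$
For $n\ge6$, map a summand $(i,j)$ with $i\le5$ to $(6,i+j-6)$ if $i+j\ge6$, and to $(6,n\bmod2)$ otherwise. This map has bounded fibres and reduces dimension by a factor of at most $d^{11}$. So $\lambda_n\ge cd^{-11}$, and
$$\mathbb E\sum_{n\ge6}\psi_n(y_1)^2=\mathrm{negl}.\tag{10}$$

### D.3. Varying the Axis

Equation (10) controls $\psi$ along the orbits around $z$. We now use the randomness of $z$ to control it in all directions. Put $t=L^{-3}$ and
$$z=z_1^0+\sqrt a\,G_1,\quad w=z+\sqrt{a-t}\,G_2,\quad y=w+\sqrt t\,G,\quad y'=w+\sqrt t\,G'.$$
Let $\mathcal I=\mathbb E\psi(y)^2$ and $W=(\psi(y)-\psi(y'))^2$. By (6) and (9),
$$\mathbb EW=2\mathcal I-2\,\mathbb EF_t(w)^2\ge2\mathcal I-\mathrm{negl}.\tag{11}$$

Write $\hat y=y/|y|$ and $D=\langle z,\hat y-\hat y'\rangle/\sqrt t$. Thus $D=0$ exactly when $\hat y$ and $\hat y'$ lie on one orbit of $O(z^\perp)$. Let $\mathcal T$ be the event that

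- $|z|,|y|,|y'|$ and the distances of $y,y'$ from the line $\mathbb Rz$ lie in $(c\sqrt d,C\sqrt d)$;
- $|\hat y-\hat y'|\in(c\sqrt t,C\sqrt t)$.

Choose the constants so that the event $\mathcal T'$, defined with $2c$ and $C/2$, holds w.o.p.

Given $(z_1^0,w,y,y')$, the vector $z$ is Gaussian with scalar covariance of order 1, so $D$ is Gaussian. Define a measure $Q$ by weighting these four variables by the conditional density of $D$ at zero, drawing $z$ conditioned on $D=0$, and restricting to $\mathcal T$. Equivalently, $Q$ is the limit on $\mathcal T$ of $(2\varepsilon)^{-1}\mathbf 1_{|D|<\varepsilon}\,\mathbb P$.

*Upper bound.* Given $(z,y)$,
$$y'-z\sim\mathcal N\big(\kappa(y-z),\,a(1-\kappa^2)I\big),\qquad\kappa=1-t/a.\tag{12}$$
This covariance has order $t$. As $y'$ moves parallel to $z$, the statistic $D$ is monotone, with slope of size at least $c/\sqrt t$ on $\mathcal T$. Hence the $(z,y)$-marginal of $Q$ is at most $C$ times that of $\mathbb P$.

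Given $z$, the pair $(y,y')$ is invariant under $O(z^\perp)$ for the measure $Q$. Its two directions lie on one orbit, at angle $\alpha\le C\sqrt t$ within that orbit. On the orbit, Funk–Hecke gives the mean of $W$ as $2\sum_n(1-P_n(\cos\alpha))\|\psi_n\|^2$, with $P_n$ now taken in dimension $d-1$. Using $1-P_n(\cos\alpha)\le\min(2,n^2\alpha^2)$ and (10), we obtain
$$\int W\,dQ\le Ct\,\mathcal I+\mathrm{negl}.\tag{13}$$

*Lower bound.* On $\mathcal T$,
$$|D|\le C\big(|\langle z,y-y'\rangle|+\big||y|^2-|y'|^2\big|\big)/\sqrt{td}.$$
W.o.p. both $\langle z,y-z\rangle$ and $|y-z|^2-ad$ are $O(L\sqrt d)$. By (12), given such $(z,y)$, the variables $\langle z,y-y'\rangle$ and $|y|^2-|y'|^2$ have means $O(tL\sqrt d)=o(\sqrt{td})$ and variances $O(td)$.

By Chebyshev's inequality there is a constant $C_1$ for which $\mathcal B=\mathcal T'\cap\{|D|\le C_1\}$ satisfies $\mathbb P(\mathcal B^c\mid y)\le1/20$ w.o.p. Let $\mathcal A$ be the event that $\mathbb P(\mathcal B\mid z_1^0,w,y,y')\ge1/2$. Then $\mathbb P(\mathcal A^c\mid y)\le1/10$ w.o.p., and likewise given $y'$. Therefore
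$$\mathbb E\,W\mathbf 1_{\mathcal A^c}\le0.4\,\mathcal I+\mathrm{negl}.\tag{14}$$

On $\mathcal A$, the conditional law of $D$ has variance of order 1 and mean of size at most $C_1$. So its density at zero is at least $c$. Conditioning on $D=0$ amounts to projecting $z$ onto $(\hat y-\hat y')^\perp$. On $\mathcal B$ this moves $z$ by $O(1)$, so $\mathcal T$ holds after conditioning with probability at least $1/2$. Hence
$$\mathbb E\,W\mathbf 1_{\mathcal A}\le C\int W\,dQ.$$

Combining this with (11), (13) and (14) gives $1.6\,\mathcal I\le Ct\,\mathcal I+\mathrm{negl}$. Since $t\to0$, the quantity $\mathcal I$ is negligible. By (6), so is $\int\psi^2\,d\mu$. ∎
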